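# Resonant overfitting of SURE rank selection in two-stage dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage dimension reduction (2SDR) method of Chung et al. denoises $n$ images of size $p\times q$ by multilinear PCA (MPCA) followed by PCA. It selects the MPCA ranks by a criterion based on Stein's unbiased risk estimate (SURE), which is consistent for fixed $p,q$ when the signal variances exceed the noise variance. We study how far this extends when $n,p,q$ grow proportionally, for Gaussian data, fixed true ranks and search bounds, and exact least squares fits. Consistency persists when $n/p$ is large. When $n/p$ is small and the signal is sufficiently strong, the outcome depends on the arithmetic of the aspect ratio. The criterion is consistent if $q/p$ stays away from finitely many rational numbers. For square images with equal true ranks and a common search bound above them, it instead returns the search bound with probability tending to one, and a stronger signal does not help. When the bounds exceed the true ranks by one, failure in this regime occurs for $n\gtrsim|p-q|^3/p^2$, which is sharp up to a logarithm. For nearly square images, adding data therefore destroys consistency before restoring it.

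***Keywords—*** Gaussian Comparison, Multilinear Principal Component Analysis, Random Matrix Theory, Rank Selection, Stein's Unbiased Risk Estimate.

## 1 Introduction

Images from cryogenic electron microscopy (cryo-EM) are large and very noisy, and PCA of the vectorized images is expensive. Chung et al. [4] proposed 2SDR, which first compresses the rows and columns by MPCA and then applies PCA to the small core matrices. Their theorem states that the first stage selects the true ranks as $n\to\infty$ with the image size fixed. Their corollary gives the same conclusion for the second stage. Since the method is intended for high-dimensional images, it is natural to ask how fast the image size may grow.

We show that the theorem survives when $n$ is a large multiple of the side length, and that it fails for square images when $n$ is a small multiple. The failure occurs even at signal levels where the ranks are easy to recover. Sections 1.1 and 1.2 describe the model and the criteria, and Section 1.3 reviews related work. Section 2 states and proves the main result. Section 3 gives its consequences for 2SDR, and Section 4 discusses what remains open.

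### 1.1 MPCA and the hybrid model

We use the Gaussian MPCA model
$$X_k=M+AU_kB^\top+\mathcal E_k\in\mathbb R^{p\times q},\qquad k=1,\dots,n.$$
The matrices $A$ and $B$ have $s=p_0^*\ge1$ and $t=q_0^*\ge1$ orthonormal columns. The vectors $\mathrm{vec}(U_k)\sim N(0,\Sigma_U)$ and $\mathrm{vec}(\mathcal E_k)\sim N(0,\sigma^2I)$ are all independent, and $\Sigma_U\succeq cI$. In the hybrid model of [4], $\Sigma_U-cI$ has rank $r^*$. As in the theorem of [4], $\sigma^2$ is known, and we rescale so that $\sigma=1$.

An orthogonal transformation of the sample index replaces the centered data by
$$Y_k=\Theta_k+Z_k,\qquad \Theta_k=AU_kB^\top,\qquad k=1,\dots,m=n-1,$$
which follow the same model with $M=0$. We give arrays $Y=(Y_k)$ the Euclidean norm. The *ranks* of an array are the dimensions of the joint column space and the joint row space of its slices.

For a pair $\Pi=(P,Q)$ of orthogonal projections, write $\Pi Y=PYQ=(PY_kQ)_k$. The MPCA fit of ranks $(a,b)$, studied by Ye [16] and Hung et al. [9], is a global maximizer $(\hat P,\hat Q)$ in
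$$F(a,b)=\max\{\|PYQ\|^2:\ \operatorname{rank}P=a,\ \operatorname{rank}Q=b\}.$$
Thus $\|Y\|^2-F(a,b)$ is the squared distance from $Y$ to the arrays of ranks at most $(a,b)$.

### 1.2 Rank selection for MPCA

Given a fit, let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\xi_1\ge\hat\xi_2\ge\cdots$ be the eigenvalues of $\sum_kY_k\hat QY_k^\top$ and $\sum_kY_k^\top\hat PY_k$. Let $\hat P_a$ and $\hat Q_b$ project onto their first $a$ and $b$ eigenvectors, with ties resolved so that these families contain $\hat P$ and $\hat Q$. Apart from the constant $pq$, the degrees of freedom of Tu et al. [13] are
$$\mathrm{df}(a,b)=mab+\sum_{i\le a<l}\frac{\hat\lambda_i+\hat\lambda_l}{\hat\lambda_i-\hat\lambda_l}+\sum_{j\le b<l}\frac{\hat\xi_j+\hat\xi_l}{\hat\xi_j-\hat\xi_l},\tag{1.1}$$
where a ratio with zero denominator is $+\infty$.

We consider three criteria, each minimized over $1\le a\le p_u$ and $1\le b\le q_u$. Up to scaling and additive constants, they are
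$$\begin{aligned}
\mathrm{SURE}(a,b)&=-F(a,b)+2\,\mathrm{df}(a,b), &&\text{using the fit of ranks }(a,b),\\
\mathrm S_u(a,b)&=-\|\hat P_aY\hat Q_b\|^2+2\,\mathrm{df}(a,b), &&\text{using one fit of ranks }(p_u,q_u),\\
\mathrm{AIC}(a,b)&=-F(a,b)+2\{mab+a(p-a)+b(q-b)\}.
\end{aligned}$$
The first is that of [13], the second is the one used in 2SDR, and the third counts parameters. Every ratio in (1.1) is at least one, so
$$\mathrm{AIC}\le\mathrm{SURE},\qquad \mathrm{AIC}\le\mathrm S_u,\qquad \mathrm S_u(p_u,q_u)=\mathrm{SURE}(p_u,q_u).\tag{1.2}$$

### 1.3 High-dimensional rank selection and random tensors

For vector PCA in proportional dimension, Bai et al. [1] prove that their AIC is consistent once the spikes satisfy a gap condition. Drton et al. [6] study the singular BIC in that setting. For MPCA, Yang et al. [15] recently analyzed selection by cumulative eigenvalue contribution. We know of no earlier analysis of the criteria in [4, 13] in growing dimension.

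Hansen [7] verifies Stein's identity for the truncated singular value decomposition. Hansen and Sokol [8] show that divergence formulas can underestimate the degrees of freedom of nonconvex least squares. Neither result determines which rank is selected.

Our proof uses several known ideas. Uniform bounds like Lemma 1 appear in Zhang and Xia [17]. Lemma 4 uses the matrix concentration theorem of Bandeira et al. [2], the elementary half of Lehner's formula [10], and Gaussian comparison of exponential moments as in Stojnic [11]. Lemma 5 ends with a resolvent calculation of the kind used for outlying singular values [3]. Without a signal and at rank $(1,1)$, the quantity in these two lemmas is the squared injective norm of a Gaussian tensor, studied by Subag [12] and by Dartois and McKenna [5]. Here we need arbitrary fixed ranks in the presence of a signal, and we must also control the random denominators in (1.1).

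## 2 Rank selection for high-dimensional noisy images

Fix $s<p_u$, $t<q_u$ and $R\ge1$, and let
$$p\to\infty,\qquad q/p\to\rho\in[1/R,R],\qquad n/p\to\gamma\in(0,\infty].\tag{2.1}$$
The parameters $A,B,\Sigma_U,c$ may vary with $p$, and $\Sigma_U$ need not be bounded. A criterion is *consistent* if its minimizer $(\hat p_0,\hat q_0)$ equals $(s,t)$ with probability tending to one.

For $i$ surplus rows and $j$ surplus columns, define
$$\phi(i,j)=(\sqrt i+\sqrt{j\rho})^2,\qquad \Delta(i,j)=2(i+j\rho)-\phi(i,j)=(\sqrt i-\sqrt{j\rho})^2.$$
We call $(i,j)$ *resonant* if $\Delta(i,j)=0$, that is, if $i=j\rho$. Put
$$\Delta_*=\min_{1\le i\le p_u-s,\ 1\le j\le q_u-t}\Delta(i,j),\qquad \Delta_u=\Delta(p_u-s,q_u-t).$$

**Theorem.** *Assume the model of Section 1.1 and (2.1).*

*(a) For every $\eta>0$ there is $\gamma_1=\gamma_1(\eta,p_u,q_u,R)$ such that all three criteria are consistent if $\gamma\ge\gamma_1$ and $c\ge1+\eta$.*

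*Moreover, there are $\gamma_0,\varepsilon_0,K>0$, depending only on $(p_u,q_u,R)$, such that the following hold for $0<\gamma\le\gamma_0$.*

*(b) Let $c\ge K/\gamma$. If $\Delta_*\le\varepsilon_0\gamma^{2/3}$, then SURE and AIC satisfy*
$$\mathrm P(\hat p_0>s\text{ and }\hat q_0>t)\to1.$$
*The same holds for $\mathrm S_u$ if $\Delta_u\le\varepsilon_0\gamma^{2/3}$. If $\Delta_u=0$, all three criteria satisfy*
$$\mathrm P(\hat p_0=p_u\text{ and }\hat q_0=q_u)\to1.$$

*(c) Let $c\ge\gamma^{-3}$. All three criteria are consistent if $\Delta_*\ge K\{\gamma\log(1/\gamma)\}^{1/2}$. When $(p_u,q_u)=(s+1,t+1)$, it suffices that $\Delta_*\ge K\{\gamma\log(1/\gamma)\}^{2/3}$.*

The idea behind (b) and (c) is as follows. For small $\gamma$, a surplus $(i,j)$ gains about $p\phi(i,j)$ by fitting noise and is charged about $2p(i+j\rho)$. The margin $p\Delta(i,j)$ vanishes at resonance, where second-order terms decide. Combining the $m$ noise matrices adds at least order $p\gamma^{2/3}$ to the gain, while the penalty grows only by $O(p\gamma)$.

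Throughout the proof, inequalities between random quantities are asserted on an event of probability tending to one. Constants $C$ depend only on $p_u,q_u,R$ and on the fixed ranks under consideration, never on $\gamma$ or $\Sigma_U$. We write $S$ for any of the three criteria. The Hanson–Wright inequality, Slepian's inequality and Gaussian concentration are used in their standard forms [14].

### 2.1 Decomposition of the criterion and proof of (a)

Put $\omega=p+\sqrt{mp}$, $D=D(\Pi)=\Theta-\Pi\Theta$ and $F_0=\|\Theta\|^2+2\langle Z,\Theta\rangle$. Expanding the square gives
$$\|\Pi Y\|^2=F_0+J(\Pi),\qquad J(\Pi)=\|\Pi Z\|^2-2\langle Z,D\rangle-\|D\|^2.$$

**Lemma 1.** *Fix $k_0$. Uniformly over pairs $\Pi$ of ranks $a,b\le k_0$,*
$$\big|\|\Pi Z\|^2-mab\big|\le C\omega,\qquad |\langle Z,D\rangle|\le C\sqrt p\,\|D\|,\tag{2.2}$$
$$\|D\|^2\ge(1-o(1))\,cm\,\{st-(a\wedge s)(b\wedge t)\}.\tag{2.3}$$

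*Proof.* The centered version of $\sum_k\langle A_1^\top Z_kB_1,A_2^\top Z_kB_2\rangle$ is linear in each of $A_1,A_2\in\mathbb R^{p\times a}$ and $B_1,B_2\in\mathbb R^{q\times b}$. Its largest absolute value over the operator norm unit balls is at most twice that over a product of $1/8$-nets, which has size $e^{Cp}$. Each value is a centered Gaussian quadratic form whose matrix has operator norm at most one and squared Frobenius norm at most $mk_0^2$. Hanson–Wright and a union bound give the first inequality.

For the second, condition on $\Theta$ and rotate the sample index so that $\Theta_k=0$ for $k>st$. Every $D$ then has bounded ranks and is supported on these $st$ slices. Apply the first inequality with $st$ in place of $m$, followed by Cauchy–Schwarz.

Finally, the law of large numbers for $\Sigma_U^{-1/2}\mathrm{vec}(U_k)$ gives
$$\hat\Sigma:=\sum_k\mathrm{vec}(U_k)\mathrm{vec}(U_k)^\top\succeq(1-o(1))\,cmI.\tag{2.4}$$
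Since $\|D\|^2=\operatorname{tr}[\{I-(B^\top QB)\otimes(A^\top PA)\}\hat\Sigma]$, this proves (2.3). ∎

By (2.2), for every $0<\theta\le1$,
$$\big|J(\Pi)-mab+\|D\|^2\big|\le\theta\|D\|^2+C\omega/\theta.\tag{2.5}$$

**Lemma 2.** *The fit of ranks $(p_u,q_u)$ satisfies $\|D(\hat P_a,\hat Q_b)\|^2\le C\omega$ for all $a\ge s$, $b\ge t$, and*
$$\hat\lambda_{s+1}\le mq_u+C\omega,\qquad \hat\lambda_s\ge mq_u+cm/4-C\omega.$$
*The symmetric bounds hold for $\hat\xi_{t+1}$ and $\hat\xi_t$. The same conclusions hold with $(p_u,q_u)$ replaced by any fixed ranks at least $(s,t)$.*

*Proof.* We use (2.5) with $\theta=1/2$. The fit does at least as well as a pair containing the true subspaces, for which $D=0$. Hence $\|D(\hat P,\hat Q)\|^2\le C\omega$.

Next, $(\hat P_s,\hat Q)$ does at least as well as $(AA^\top,\hat Q)$, and $\|D(AA^\top,\hat Q)\|\le\|D(\hat P,\hat Q)\|$. Hence
$$\|(I-\hat P_s)\Theta\|^2\le\|D(\hat P_s,\hat Q)\|^2\le C\omega.$$
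Similarly $\|\Theta(I-\hat Q_t)\|^2\le C\omega$. The first claim follows from $\|D(P,Q)\|^2\le\|(I-P)\Theta\|^2+\|\Theta(I-Q)\|^2$. The eigenvalue bounds follow from (2.3), (2.5) and $\hat\lambda_a=J(\hat P_a,\hat Q)-J(\hat P_{a-1},\hat Q)$. ∎

*Proof of (a).* Here $C$ may also depend on $\eta$. Taking $\gamma_1$ large makes $\omega/m$ as small as we wish. By Lemma 2, every ratio in $\mathrm{df}(s,t)$ is then at most $C$, and
$$S(s,t)\le-F_0+mst+C\omega.$$
For $(a,b)\ne(s,t)$, put $e=(a\wedge s)(b\wedge t)$. By (1.2), (2.3) and (2.5) with $\theta$ small,
$$S(a,b)\ge-F_0+mab+(1+\eta/2)m(st-e)-C\omega.$$
Therefore $S(a,b)-S(s,t)\ge m\{ab-e+\eta(st-e)/2\}-C\omega$. The expression in braces is at least $\min(1,\eta/2)$, so the difference is positive. ∎

### 2.2 Separating a strong signal from the noise

From now on, $\gamma$ and
$$h=\{p/(cm)\}^{1/2}$$
are smaller than suitable constants. This holds in (b) and (c) when $K$ is large and $\gamma_0$ is small. Then $\omega\le2p$, and (2.2) gives
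$$|\langle Z,N\rangle|\le C\sqrt p\,\|N\|\quad\text{for all arrays }N\text{ of bounded ranks}.\tag{2.6}$$
Let $\Gamma(i,j)$ be the maximum of $\|PZQ\|^2$ over projections $P\succeq AA^\top$ and $Q\succeq BB^\top$ of ranks $s+i$ and $t+j$.

**Lemma 3.** *For fixed $i,j\ge0$,*
$$F(s+i,t+j)\le F_0+sp+tq+\Gamma(i,j)+C(h+\gamma)p,\tag{2.7}$$
$$F(s,t)\ge F_0+sp+tq-C(h+\gamma)p,\tag{2.8}$$
$$S(s,t)\le-F_0+sp+tq+C(h+\gamma)p.\tag{2.9}$$

*Proof.* Consider the mutually orthogonal subspaces
$$T_1=\{(HU_kB^\top)_k:A^\top H=0\},\qquad T_2=\{(AU_kH^\top)_k:B^\top H=0\}.$$
They are independent of $Z$ and have dimensions $s(p-s)$ and $t(q-t)$. The projection $Z_T$ of $Z$ on their sum therefore satisfies $\|Z_T\|^2=sp+tq+o_P(p)$.

Let $\Pi=(P,Q)$ have bounded ranks and $\|D\|\le C\sqrt p$. Put $D_1=(I-P)\Theta$ and $D_2=\Theta(I-Q)$, whose norms are at most $\|D\|$. By (2.4), both $\sum U_kU_k^\top$ and $\sum U_k^\top U_k$ dominate $(cm/2)I$. Consequently
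$$\|(I-P)A\|_{\rm op}\le Ch,\qquad \|(I-Q)B\|_{\rm op}\le Ch.\tag{2.10}$$

We have $D=D_1+D_2-D_1(I-Q)$. By (2.10), each of $D_1(I-Q)$, $AA^\top D_1$ and $D_2BB^\top$ has norm at most $Ch\sqrt p$. So $D$ differs from
$$D^\circ=(I-AA^\top)D_1+D_2(I-BB^\top)\in T_1\oplus T_2$$
by an array of bounded ranks and norm at most $Ch\sqrt p$. Using (2.6) and completing the square,
$$J(\Pi)=\|\Pi Z\|^2+\|Z_T\|^2-\|Z_T+D^\circ\|^2+O(hp).\tag{2.11}$$

The orthogonal complement of $\operatorname{span}(PA)$ in the range of $P$ is orthogonal to $A$. Replacing $\operatorname{span}(PA)$ by $\operatorname{span}(A)$ gives a projection $\tilde P\succeq AA^\top$ of the same rank, with $\|P-\tilde P\|_{\rm op}\le Ch$. Define $\tilde Q$ likewise. Applying (2.2) to the projections on the sums of the old and new ranges gives $\|PZQ-\tilde PZ\tilde Q\|\le Ch\sqrt p$. If $\Pi$ has ranks $(s+i,t+j)$, it follows that $\|\Pi Z\|^2\le\Gamma(i,j)+Chp$. By Lemma 2 this applies to the maximizer, and (2.11) gives (2.7).

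Now take $\Pi=(\hat P_s,\hat Q_t)$, obtained from a fit of ranks $(p_u,q_u)$ or $(s,t)$, and put $\hat Y=\hat P_sY\hat Q$. Lemmas 1 and 2 give $\|\hat Y-\Theta\|\le C\sqrt p$. Since $\hat P_s$ commutes with $\sum Y_k\hat QY_k^\top$, we have $(I-\hat P_s)\sum Y_k\hat Y_k^\top=0$.

For a unit array $N=(HU_kB^\top)_k\in T_1$, set $N'=(I-\hat P_s)HA^\top\hat Y$. The last identity gives
$$0=\langle Y,N'\rangle=\langle D_1+Z,N'\rangle.$$
Also $N=HA^\top\Theta$, $\|H\|_{\rm op}\le(cm/2)^{-1/2}$, $A^\top N=0$ and $\|\hat P_s-AA^\top\|_{\rm op}\le Ch$. Hence $\|N'-N\|\le Ch$, and (2.6) yields $|\langle D_1+Z,N\rangle|\le Ch\sqrt p$.

The same argument applies to $T_2$, so $\|Z_T+D^\circ\|\le Ch\sqrt p$. By (2.11),
$$\|\hat P_sY\hat Q_t\|^2\ge F_0+sp+tq-C(h+\gamma)p,$$
which implies (2.8). Lemma 2 gives $\hat\lambda_{s+1}\le Cp$ and $\hat\lambda_s\ge p/(4h^2)-Cp$, and likewise for $\hat\xi$. Every ratio in $\mathrm{df}(s,t)$ is thus at most $1+Ch^2$, and (2.9) follows. ∎

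### 2.3 What surplus ranks gain from noise

We use the following result of Bandeira et al. [2, Theorem 1.2]. Let $\mathcal X=A_0+\sum g_kA_k$, with symmetric $d\times d$ coefficients and independent standard normal $g_k$. Let $\bar\sigma^2=\|\sum A_k^2\|_{\rm op}$, and let $v^2$ be the operator norm of the covariance matrix of the entries. With probability at least $1-e^{-x^2}$, every eigenvalue of $\mathcal X$ is within
$$C\{(v\bar\sigma)^{1/2}(\log d)^{3/4}+vx\}$$
of the spectrum of $A_0\otimes1+L+L^*$. Here $C$ is universal, $L=\sum A_k\otimes\ell_k$, and the $\ell_k$ are creation operators on the full Fock space, so that $\ell_k^*\ell_l=\delta_{kl}$.

For deterministic $\Omega\succ0$, expanding $(\Omega^{-1/2}-\Omega^{1/2}L)^*(\Omega^{-1/2}-\Omega^{1/2}L)\succeq0$ gives Lehner's bound $L+L^*\preceq\Omega^{-1}+\sum A_k\Omega A_k$. Take $A_0$ to be minus its right side. It follows that a centered symmetric Gaussian matrix $\mathcal X$ with $d=O(p)$, $\bar\sigma=O(1)$ and $v=O(p^{-1/2})$ satisfies
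$$\mathcal X\preceq\Omega^{-1}+\mathrm E(\mathcal X\Omega\mathcal X)+o_P(1)I.\tag{2.12}$$

**Lemma 4.** *For fixed $i,j\ge0$ and small $\gamma$,*
$$\Gamma(i,j)\le p\big[\phi(i,j)+C\{\gamma\log(1/\gamma)\}^{1/2}\big].$$
*For $i=j=1$, the exponent $1/2$ can be replaced by $2/3$.*

*Proof.* Choose coordinates in which $A$ and $B$ are the first coordinate vectors. Let $A'$ and $B'$ range over orthonormal $i$- and $j$-frames in the complementary spaces, of dimensions $p'=p-s$ and $q'=q-t$. Then $\sqrt{\Gamma(i,j)}=\max_{\|W\|=1}V(W)$, where
$$V(W)=\max_{A',B'}\sum_k\big\langle Z_k,[A,A']W_k[B,B']^\top\big\rangle.$$
We first show that
$$\sup_{\|W\|=1}\mathrm EV(W)\le\sqrt{p\phi(i,j)}+o(\sqrt p).\tag{2.13}$$
By rotating the sample index, we may assume that only the first $(s+i)(t+j)$ slices of $W$ are nonzero. On this fixed compact sphere, $\mathrm EV(W)/\sqrt p$ is Lipschitz uniformly in $p$, because $\mathrm E\|Z_k\|_{\rm op}\le C\sqrt p$. It therefore suffices to treat a fixed $W$.

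Split the slices into blocks, with superscript 1 for true coordinates and 2 for the others. Let $x$ and $y$ stack the columns of $A'$ and $B'$. The $(1,1)$ blocks contribute $O_P(1)$, and the other blocks contribute
$$g^\top x+f^\top y+x^\top Gy,\qquad G=\sum_kW_k^{22}\otimes Z_k^{22}.$$
Here $g,f,G$ are independent centered Gaussians. The covariance matrices of $g$ and $f$ have norm at most one, and
$$\mathrm E\|g\|^2=p'\|W^{21}\|^2,\qquad \mathrm E\|f\|^2=q'\|W^{12}\|^2.$$
Because the frames are orthonormal,
$$x^\top\mathrm E(GG^\top)x=q'\|W^{22}\|^2,\qquad y^\top\mathrm E(G^\top G)y=p'\|W^{22}\|^2.$$

For fixed $\zeta,\alpha,\beta>0$, apply (2.12) to
$$\mathcal X=\frac1{\sqrt p}\begin{pmatrix}0&g^\top&f^\top\\ g&0&G\\ f&G^\top&0\end{pmatrix},\qquad \Omega=\operatorname{diag}(\zeta,\alpha I,\beta I).$$
By independence, $\mathrm E(\mathcal X\Omega\mathcal X)$ is block diagonal. Evaluating (2.12) at $(1,x,y)$ gives
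$$\frac{2V(W)}{\sqrt p}\le\frac1\zeta+\frac i\alpha+\frac j\beta+\alpha\big(\|W^{21}\|^2+\|W^{22}\|^2\big)+\beta\rho\big(\|W^{12}\|^2+\|W^{22}\|^2\big)+o_P(1).$$
Both sums in parentheses are at most one. Optimizing the constants gives $V(W)/\sqrt p\le\sqrt i+\sqrt{j\rho}+o_P(1)$. Since $V(W)$ is 1-Lipschitz in $Z$, Gaussian concentration yields (2.13).

The function $V$ is sublinear in $W$. Its maximum on the full unit sphere is therefore at most $(1-\gamma)^{-1}$ times its maximum on a $\gamma$-net of size $(3/\gamma)^{Cm}$. Concentration and a union bound add at most $C\sqrt{m\log(1/\gamma)}$ to (2.13), which proves the first claim.

For $i=j=1$, regard the sum defining $V$ as a process indexed by the unit vectors $(x,y,W)$. For two indices, put $r_1=x^\top\tilde x$ and $r_2=y^\top\tilde y$. The covariance is the sum of the four block inner products of $W$ and $\tilde W$, with weights $1,r_1,r_2,r_1r_2$. It is at least
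$$\langle W,\tilde W\rangle-\max(1-r_1,1-r_2,1-r_1r_2)\ \ge\ \langle W,\tilde W\rangle+r_1+r_2-2.$$

Add an independent $N(0,2)$ variable to the process. Slepian's inequality compares the result with $g_1^\top x+g_2^\top y+\langle g_3,W\rangle$, where the $g_l$ are independent standard Gaussian vectors of dimensions at most $p$, $q$ and $Cm$. Thus, for $\beta>0$,
$$e^{\beta^2}\,\mathrm Ee^{\beta\sqrt{\Gamma(1,1)}}\le\prod_{l=1}^3\mathrm Ee^{\beta\|g_l\|}.$$
In dimension $d$, the inequality $\beta\|g\|\le\beta^2/(2\theta)+\theta\|g\|^2/2$ gives
$$\log\mathrm Ee^{\beta\|g\|}\le\frac{\beta^2}{2\theta}-\frac d2\log(1-\theta),\qquad 0<\theta<1.$$

Take $\beta=\sqrt p\{\gamma\log(1/\gamma)\}^{1/3}$. For $d=p$ and $d=q$, the choice $\theta=\beta/\sqrt d\le1/2$ bounds the right side by $\beta\sqrt d+\beta^2/4+C\beta^3/\sqrt d$. For $g_3$, the choice $\theta=\beta^2/(\beta^2+d)$ bounds it by $\beta^2/2+Cm\log(1/\gamma)$. The terms in $\beta^2$ cancel, leaving
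$$\log\mathrm Ee^{\beta\sqrt{\Gamma(1,1)}}\le\beta(\sqrt p+\sqrt q)+Cp\gamma\log(1/\gamma).$$
Markov's inequality completes the proof. ∎

The lower bound holds for every signal strength.

**Lemma 5.** *For fixed $a,b,i,j\ge1$ there is $\varepsilon>0$, depending only on these ranks, $s$ and $R$, such that for small $\gamma$,*
$$F(a+i,b+j)-F(a,b)\ge p\{\phi(i,j)+\varepsilon\gamma^{2/3}\}.$$

*Proof.* Let $\Pi$ attain $F(a,b)$, and let $N$ be a unit array of ranks at most $(i,j)$. Adding the best multiple of $N$ to $\Pi Y$ shows that the increment is at least $\langle Y-\Pi Y,N\rangle^2$.

Form $m'=\lfloor m/(ij)\rfloor$ disjoint groups of $ij$ slices, and arrange each group as an $i\times j$ block matrix. For the noise this gives independent standard Gaussian matrices $\mathbf Z_1,\dots,\mathbf Z_{m'}$ of size $ip\times jq$. Given unit vectors $w\in\mathbb R^{m'}$, $x=(x_1,\dots,x_i)\in\mathbb R^{ip}$ and $y=(y_1,\dots,y_j)\in\mathbb R^{jq}$, let slice $(k,\alpha,\beta)$ of $N$ be $w_kx_\alpha y_\beta^\top$, with unused slices zero. This array has norm one and ranks at most $(i,j)$.

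The slices of $\Theta-\Pi Y$ have their columns in one space of dimension at most $s+a$. Every linear combination of the corresponding block matrices thus has rank less than $\ell=i(s+a)+1$. By Weyl's inequality,
$$F(a+i,b+j)-F(a,b)\ge\max_{\|w\|=1}\sigma_\ell\Big(\sum_kw_k\mathbf Z_k\Big)^2,\tag{2.14}$$
where $\sigma_\ell$ is the $\ell$th largest singular value.

We construct a good $w$. Let $U_0,V_0$ contain the first $\ell$ left and right singular vectors of $\mathbf Z_1$. Put $E=U_0V_0^\top/\sqrt\ell$ and $g=(\langle\mathbf Z_k,E\rangle)_{k\ge2}$. For $0<u<1$, take
$$w=\big(\sqrt{1-u^2},\ ug/\|g\|\big).$$
Given $\mathbf Z_1$ and $g$, the matrix $\sum_{k\ge2}g_k\mathbf Z_k/\|g\|$ is $\|g\|E$ plus a standard Gaussian element of $E^\perp$. Adding and subtracting an independent standard normal multiple of $E$, we obtain
$$\sum_kw_k\mathbf Z_k=\sqrt{1-u^2}\,\mathbf Z_1+u\mathbf G+u\{\|g\|+O_P(1)\}E,\tag{2.15}$$
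with $\mathbf G$ standard Gaussian and independent of $\mathbf Z_1$.

Set $r=(\sqrt{ip}+\sqrt{jq})/2$ and
$$\mu=\lim\frac{\sqrt{m'/\ell}}r=\Big\{\frac{4\gamma}{ij\ell\,\phi(i,j)}\Big\}^{1/2}.$$
Divide (2.15) by $r$, and write it in the singular bases of $\mathbf Z_1$ with blocks $H_{11},H_{12},H_{21},H_{22}$, where $H_{11}$ is $\ell\times\ell$. The first $\ell$ singular values of $\mathbf Z_1/r$ tend to 2, so in probability
$$H_{11}\to d_0I,\qquad d_0=2\sqrt{1-u^2}+u\mu.$$
The block $rH_{22}$ is a compression of the standard Gaussian matrix $\sqrt{1-u^2}\mathbf Z_1+u\mathbf G$. By interlacing, $\|H_{22}\|_{\rm op}\le2+o_P(1)$ and $H_{22}$ obeys the Marchenko–Pastur law. The blocks $H_{12}$ and $H_{21}$ have independent $N(0,u^2/r^2)$ entries and are independent of each other and of $H_{22}$.

Fix $z=2+\delta>2$. Let $G_1$ and $G_2$ be the limits of $r^{-2}z\operatorname{tr}(z^2I-H_{22}H_{22}^\top)^{-1}$ and $r^{-2}z\operatorname{tr}(z^2I-H_{22}^\top H_{22})^{-1}$. They satisfy the Marchenko–Pastur equations
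$$G_1(z-G_2)=\lim ip/r^2,\qquad G_2(z-G_1)=\lim jq/r^2.$$
With $e=\lim(\sqrt{ip}-\sqrt{jq})/r$, the solution vanishing at infinity gives
$$\frac{G_1+G_2}2=\frac{z-\sqrt{(z^2-4)(1-e^2/z^2)}}2\ge1-\sqrt\delta.$$

Consider $\left(\begin{smallmatrix}zI&-H\\-H^\top&zI\end{smallmatrix}\right)$. The principal submatrix containing $H_{22}$ is positive definite with bounded inverse. By concentration of the quadratic and bilinear forms in $H_{12},H_{21}$, its Schur complement converges in probability to
$$\begin{pmatrix}z-u^2G_2&-d_0\\-d_0&z-u^2G_1\end{pmatrix}\otimes I_\ell.$$
Choose $u=\mu^{1/3}/2$ and $\delta=\mu^{4/3}/4$. Since $2\sqrt{1-u^2}\ge2-u^2-u^4$,
$$d_0+u^2\,\frac{G_1+G_2}2\ge2+u\mu-u^4-u^2\sqrt\delta=2+\frac5{16}\mu^{4/3}>z.$$
The Schur complement is therefore negative definite on the $\ell$-dimensional space of vectors $(\nu,\nu)$. Hence $\sigma_\ell(H)>z$. Since $4r^2=p\phi(i,j)+o(p)$, the lemma follows from (2.14). ∎

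### 2.4 Proof of (b) and (c)

*Underselection.* If $a<s$ or $b<t$, then (1.2), (2.3) and (2.5) give
$$S(a,b)\ge-F_0+p/(4h^2)-Cp.$$
This exceeds $S(s,t)$ by (2.9), because $h$ is small.

*Overselection away from resonance.* By (1.2), (2.7) and (2.9), for $i,j\ge0$,
$$S(s+i,t+j)-S(s,t)\ge2(ip+jq)-\Gamma(i,j)-C(h+\gamma)p\ge p\{\Delta(i,j)-\epsilon\},\tag{2.16}$$
where Lemma 4 allows $\epsilon=C[h+\{\gamma\log(1/\gamma)\}^{1/2}]$. For $i=j=1$ the exponent may be $2/3$.

If exactly one of $i,j$ is zero, then $\Delta(i,j)\ge1/R$, so that candidate is not selected in either (b) or (c). Under the hypothesis of (c), eventually $h\le2\gamma$. For $K$ large, (2.16) is then positive for every nonzero surplus in the search range. This proves (c).

*The penalty at an overspecified fit.* Let $(a,b)=(s+i,t+j)$ with $i,j\ge1$, and use the fit of ranks $(a,b)$. Small denominators in (1.1) could make the penalty large, so we need an eigenvalue gap. Removing or adding one eigenvector gives
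$$\hat\lambda_a\ge F(a,b)-F(a-1,b),\qquad \hat\lambda_{a+1}\le F(a+1,b)-F(a,b).$$
Lemmas 3–5, with $\epsilon$ enlarged by a constant factor, give
$$F(a,b)-F(s,t)\ge p\phi(i,j),\qquad F(a\pm1,b)-F(s,t)\le p\{\phi(i\pm1,j)+\epsilon\}.$$
Thus $\hat\lambda_{a+1}\le Cp$, and strict concavity of the square root yields
$$\hat\lambda_a-\hat\lambda_{a+1}\ge p\Big\{2\sqrt{j\rho}\,\big(2\sqrt i-\sqrt{i-1}-\sqrt{i+1}\big)-2\epsilon\Big\}\ge p/C.$$
Every ratio in the first sum of (1.1) is therefore bounded. At most $mb$ of the $\hat\lambda_l$ are nonzero, so all but $Cm$ of these ratios equal one. The second sum is treated in the same way, and we obtain
$$\mathrm{df}(a,b)\le ap+bq+Cm.\tag{2.17}$$

*Overselection near resonance.* Let $2\varepsilon_0$ be the least of the finitely many constants supplied by Lemma 5 for the search range. Combining that lemma with (2.17), whenever $i,j\ge1$, $a-i\ge s$ and $b-j\ge t$, we have
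$$\mathrm{SURE}(a,b)-\mathrm{AIC}(a-i,b-j)\le p\{\Delta(i,j)-2\varepsilon_0\gamma^{2/3}+C\gamma\}.\tag{2.18}$$
For $\gamma_0$ small, the right side is negative if $\Delta(i,j)\le\varepsilon_0\gamma^{2/3}$.

For SURE and AIC, apply (2.18) with $(a-i,b-j)=(s,t)$ and a surplus attaining $\Delta_*$. For $\mathrm S_u$, apply it with $(a-i,b-j)=(s,t)$ and $(a,b)=(p_u,q_u)$. By (1.2), $(s,t)$ is not a minimizer. Underselection and one-sided overselection have been excluded, so both selected ranks are too large.

Finally, suppose $\Delta_u=0$. Then $\rho=(p_u-s)/(q_u-t)$, so the nonzero values of $\Delta$ in the search range are bounded below by a constant depending only on $p_u,q_u$. Inequality (2.16) excludes all nonresonant surpluses. If $(i,j)$ is resonant and differs from the full surplus, then $(p_u-s-i,\ q_u-t-j)$ is resonant and has positive entries. By (2.18) and (1.2), $S(p_u,q_u)<S(s+i,t+j)$. Hence $(p_u,q_u)$ is the unique minimizer. ∎

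## 3 Applications to 2SDR

### 3.1 Square and nearly square images

If $p=q$, $s=t$ and $p_u=q_u>s$, then $\Delta_u=0$. For $\gamma\le\gamma_0$ and every $c\ge K/\gamma$, 2SDR returns the user's search bound with probability tending to one. The sample size requirement in (a) is thus of the right order, and no stronger lower bound on $c$ can remove it.

For nearly square images, the dependence on $n$ is not monotone.

**Corollary 1.** *In the setting of the Theorem, let $(p_u,q_u)=(s+1,t+1)$ and $c\to\infty$. There are constants $K',\gamma_0,\gamma_1$, depending only on $(p_u,q_u,R)$, for which all three criteria have the following limits.*

| Range of $\gamma=\lim n/p$ | Limit of $\mathrm P\{(\hat p_0,\hat q_0)=(s,t)\}$ |
|---|---|
| $\gamma\le\gamma_0$ and $\gamma\log(1/\gamma)\le\lvert\rho-1\rvert^3/K'$ | $1$ |
| $K'\lvert\rho-1\rvert^3\le\gamma\le\gamma_0$ | $0$ |
| $\gamma\ge\gamma_1$ | $1$ |

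*Proof.* Here $\Delta_*=\Delta_u=(1-\sqrt\rho)^2$, which is comparable to $(\rho-1)^2$. Apply (c), (b) and (a) in turn. ∎

All three ranges are nonempty when $\rho\ne1$ is sufficiently close to one.

### 3.2 The second stage

One might hope that the PCA stage corrects an overselection in the first stage. It does not. Let $\hat\kappa_1\ge\dots\ge\hat\kappa_d$, with $d=\hat p_0\hat q_0$, be the eigenvalues of the sample covariance matrix of the vectorized cores. The rank $\hat r_{\rm GIC}$ in [4] minimizes
$$\log|\hat\Sigma_r|+n^{-1}(\log n)\,\hat b_r^{\rm GIC},$$
where $\hat\Sigma_r$ replaces the last $d-r$ eigenvalues by their mean, and we search over all $r<d$. The penalty coefficient is
$$\hat b_r^{\rm GIC}=\binom{r+1}2+\sum_{j\le r<l}\frac{\hat\kappa_l(\hat\kappa_j-\hat\kappa_r)}{\hat\kappa_r(\hat\kappa_j-\hat\kappa_l)}+\frac{(d-r)\sum_{l>r}\hat\kappa_l^2}{(\sum_{l>r}\hat\kappa_l)^2}.$$

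**Corollary 2.** *Under the hypotheses of (b) for $\mathrm S_u$, with $K$ enlarged if necessary, $\mathrm P(\hat r_{\rm GIC}\ge st)\to1$. The second stage is therefore inconsistent whenever $r^*<st$.*

*Proof.* By (b) and Lemmas 1 and 2, the selected fit is within $C\sqrt p$ of $\Theta$. View both as $m\times pq$ matrices. By (2.4), $\Theta$ has rank $st$, and its nonzero singular values are at least $\sqrt{p/2}/h$. Since $d>st$, Weyl's inequality gives $\hat\kappa_{st}>2\hat\kappa_d$ for $h$ small.

For $r<st$, both of these eigenvalues belong to the tail that is averaged. The ratio of the arithmetic to the geometric mean of that tail then exceeds one by a constant depending only on $d$. Hence $\log|\hat\Sigma_r|-\log|\hat\Sigma_{d-1}|$ is bounded below by a positive constant. Each summand in the double sum for $\hat b_r^{\rm GIC}$ lies in $[0,1]$, and the last term is at most $d$. The penalties therefore tend to zero, and no $r<st$ is selected. ∎

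### 3.3 A larger penalty

The factor 2 inherited from risk estimation is exactly critical as $\gamma\to0$.

**Corollary 3.** *In the setting of the Theorem, replace the factor 2 in the criteria by a fixed $\tau>2$. There are $\gamma_\tau,K_\tau>0$, depending only on $(\tau,p_u,q_u,R)$, such that the modified criteria are consistent for every $\rho\in[1/R,R]$ when $\gamma\le\gamma_\tau$ and $c\ge K_\tau/\gamma$.*

*Proof.* Underselection is excluded as before. The lower bound (2.16) gains the term $(\tau-2)(i+j\rho)p$, and its error constant now depends on $\tau$. The new term dominates the error when $\gamma$ and $h$ are small. ∎

## 4 Discussion

For fixed ranks and Gaussian data, the consistency theorem for the first stage of 2SDR needs a sample size proportional only to the side length of the images. For square images it cannot be extended to small multiples of the side length, at any sufficiently large signal level. Corollary 3 shows that this obstruction belongs to the criterion, since the ranks themselves are recoverable. The cryo-EM datasets in [4] have $n$ much larger than $p$, so the negative results do not conflict with those experiments.

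We have not optimized the constants or determined the behavior for $\gamma_0<\gamma<\gamma_1$. The exponent $2/3$ is shown to be sharp, up to a logarithm, only when the search bounds exceed the true ranks by one. For larger bounds there is a gap between (b) and (c). For $\mathrm S_u$, we also leave open the case in which an interior surplus is resonant but the full surplus is not. Growing ranks, $n=o(p)$, and local maxima returned by an iterative MPCA algorithm are outside the Theorem.
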